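\documentclass[11pt]{scrartcl}
\usepackage{mathtools}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{Proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Short Proofs of Consistency and Instability\\ for Invertible Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hagemann and Neumayer showed that a perfectly trained invertible neural network samples from the true posterior, even if no densities exist and the latent variable depends on the measurement.
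We prove this theorem in a few lines by identifying the two marginals of the transported posterior, one of which is a point mass.
The only property of conditional distributions that enters is their uniqueness.
We also give a short proof of their lower bound on the Lipschitz constant of the inverse network, which improves the rate whenever the latent dimension exceeds one.
\end{abstract}

\section{Introduction}
In many inverse problems, a measurement is compatible with a whole range of parameters, and the natural answer is the posterior distribution.
Ardizzone et al.~\cite{Ard19} proposed to sample from it with an invertible neural network (INN).
Given parameters $X$, measurements $Y$ and a latent variable $Z$, one trains a homeomorphism $T=(T_1,T_2)\colon\R^d\to\R^n\times\R^k$ such that
\begin{itemize}
\item the first output $T_1(X)$ reproduces $Y$;
\item the full output $T(X)$ is distributed like $(Y,Z)$.
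\end{itemize}
For an observed $y$, one then draws $z$ from the law of $Z$ given $Y=y$ and returns $T^{-1}(y,z)$.
Hagemann and Neumayer \cite[Thm.~1]{HN21} proved that this gives exact posterior samples if both goals are met.
Their theorem removes the density and independence assumptions of \cite{Ard19}, and thereby covers latent mixture models whose weights depend on $y$.

Our main purpose is to simplify the proof of this consistency theorem.
The original argument integrates the claimed identity over $y$, reduces it to rectangles, and verifies it by a computation with conditional expectations on the underlying probability space.
Shorter arguments are known for block triangular transport maps, see \cite{MMPS16} for measures with densities and \cite{BBH26} for a survey.
The closest ones are those of Baptista et al.~\cite[Thm.~2.4]{BHKM24}, for a product reference measure, and of Martino et al.~\cite[Prop.~2.1]{MHST26}, for a general one.
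The latter result implies the consistency theorem when applied to $(y,z)\mapsto(y,T^{-1}(y,z))$.
Both proofs show that the law of the sampler is a conditional distribution and then invoke uniqueness.
For the first step they integrate over sets that vary with $y$, which takes Fubini's theorem or its extension to kernels, the disintegration theorem \cite[Thm.~6.4]{Kal02}.

For invertible maps this step can be dropped.
We start from the true posterior and push it through the two fixed maps $T_1$ and $T_2$.
The images are conditional distributions by definition, so uniqueness identifies them.
Since the first image is a point mass, the two together determine the image under $T$.
The ingredients are classical.
In particular, conditional distributions are well known to live on the fibres of the conditioning map \cite{CP97}, and a point mass is well known to admit only the product coupling.
What we add is the observation that nothing else is needed.

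We also revisit the second contribution of \cite{HN21}, namely that $\Lip(T^{-1})$ blows up if a bimodal distribution is mapped close to a standard Gaussian.
Related bounds were derived from the Gaussian isoperimetric inequality by Salmona et al.~\cite{SDDD22} and Tam et al.~\cite{TLEB26}.
That inequality would also yield our rate, with a dimension-free constant.
We use instead the elementary rotation argument of Maurey and Pisier \cite{Pis86}, see also \cite{BV24}, and carry it out in full.

\paragraph{Outline}
Section~\ref{sec:Pre} fixes the notation and proves the uniqueness of conditional distributions.
Section~\ref{sec:INN} contains the consistency theorem, followed by the Lipschitz bounds.
We conclude in Section~\ref{sec:Con}.

\section{Preliminaries}\label{sec:Pre}
\paragraph{Conditional Distributions}
All sets and maps that we start from are Borel measurable.
We write $P_Y$ for the law of a random vector $Y$, $\eqd$ for equality in law, and $f_\#\mu=\mu\circ f^{-1}$ for the push-forward.
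Let $U$ and $Y$ be random vectors in $\R^m$ and $\R^n$.
A \emph{conditional distribution of $U$ given $Y$} is a family $(\kappa_y)_{y\in\R^n}$ of probability measures on $\R^m$ such that $y\mapsto\kappa_y(B)$ is measurable and
\begin{equation}\label{eq:def}
\int_A\kappa_y(B)\dx P_Y(y)=P(Y\in A,\,U\in B)
\end{equation}
for all Borel sets $A\subset\R^n$ and $B\subset\R^m$.
Such a family always exists \cite[Thm.~6.3]{Kal02}, and $P_{(U|Y)}(y,\cdot)$ denotes any choice of it.
We need the following standard fact.
\begin{itemize}
\item[(U)] Let $(\kappa_y)$ and $(\lambda_y)$ be conditional distributions of $U$ and $V$ given $Y$.
If $(Y,U)\eqd(Y,V)$, then $\kappa_y=\lambda_y$ for $P_Y$-a.e.\ $y$.
\end{itemize}
Indeed, for fixed $B$ the functions $\kappa_y(B)$ and $\lambda_y(B)$ have the same integral over every $A$, so they agree almost everywhere.
Discard the exceptional sets for the countably many orthants $B=(-\infty,q]$ with $q\in\mathbb Q^m$.
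For all remaining $y$, the two measures have the same distribution function.

\paragraph{Optimal Transport}
The Wasserstein distance $W_1(\mu,\nu)$ is the infimum of $\E|V-G|$ over all pairs of random vectors with $V\sim\mu$ and $G\sim\nu$.
This infimum is attained \cite[Thm.~4.1]{Vil09}.
It is only used for the Lipschitz bounds.

\section{Analyzing the Trained Network}\label{sec:INN}
The following statement is \cite[Thm.~1]{HN21}, where $T_1$ and $T_2$ are called $T_y$ and $T_z$.

\begin{theorem}\label{thm:main}
Let $X$, $Y$ and $Z$ be random vectors in $\R^d$, $\R^n$ and $\R^k$ on a common probability space.
Let $T=(T_1,T_2)\colon\R^d\to\R^n\times\R^k$ be a homeomorphism with $T(X)\eqd(Y,Z)$ and $T_1(X)=Y$ almost surely.
Then, for $P_Y$-a.e.\ $y$, we have the equality of measures
\[
P_{(X|Y)}(y,\cdot)={T^{-1}}_\#\bigl(\delta_y\otimes P_{(Z|Y)}(y,\cdot)\bigr).
\]
\end{theorem}

\begin{proof}
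Put $\mu_y=P_{(X|Y)}(y,\cdot)$.
Directly from \eqref{eq:def}, the families $({T_i}_\#\mu_y)$ and $(\delta_y)$ are conditional distributions of $T_i(X)$ and of $Y$ given $Y$.
By assumption, $(Y,T_1(X))\eqd(Y,Y)$ and $(Y,T_2(X))\eqd T(X)\eqd(Y,Z)$.
Hence (U) gives, for $P_Y$-a.e.\ $y$,
\[
{T_1}_\#\mu_y=\delta_y\qquad\text{and}\qquad{T_2}_\#\mu_y=P_{(Z|Y)}(y,\cdot).
\]
Fix such a $y$.
The first identity says that $T(x)=(y,T_2(x))$ for $\mu_y$-a.e.\ $x$.
By the second one, $T_\#\mu_y=\delta_y\otimes P_{(Z|Y)}(y,\cdot)$.
Now push forward by $T^{-1}$.
\end{proof}

\begin{Remark}
Continuity played no role, and $T^{-1}$ appeared only in the last step.
Thus the theorem holds in arbitrary dimensions for every measurable $T$, if $T^{-1}$ is replaced by a measurable map $S$ with $S(T(X))=X$ almost surely.
To see this, take $A=\R^n$ and $B=\{x: S(T(x))\neq x\}$ in \eqref{eq:def}.
Then $\mu_y(B)=0$, and hence $S_\#T_\#\mu_y=\mu_y$, for $P_Y$-a.e.\ $y$.
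\end{Remark}

\paragraph{Instability for Gaussian Latent Variables}
We turn to the Lipschitz bounds, which are independent of Theorem~\ref{thm:main}.
In \cite{HN21}, they are obtained by confining the problem to a bounded region, fitting a ball between the images of the two modes, and bounding the Gaussian density on that ball.
Here, we compute the expected length that a random arc spends between the modes.

\begin{Proposition}\label{prop:dist}
Let $\nu=\mathcal N(0,I_n)$, let $\mu$ be a probability measure on $\R^m$, and let $\delta,\epsilon\geq0$ satisfy $\eta\coloneqq\delta+2\sqrt\epsilon\leq 1/2$.
If $T\colon\R^m\to\R^n$ is measurable with $W_1(T_\#\mu,\nu)\leq\epsilon$, and if $Q,R\subset\R^m$ satisfy $\min\{\mu(Q),\mu(R)\}\geq(1-\delta)/2$, then
\[
\dist\bigl(T(Q),T(R)\bigr)\leq14\sqrt n\,\eta .
\]
\end{Proposition}

\begin{proof}
Let $A$ and $B$ be the closed sets of points at distance at most $\sqrt\epsilon$ from $T(Q)$ and $T(R)$, respectively, and put $r=\dist(A,B)$.
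Since $\dist(T(Q),T(R))\leq r+\eta$ and $4\pi+1<14$, it suffices to show $r\leq4\pi\sqrt n\,\eta$.
We may assume $r>0$.

Choose $V\sim T_\#\mu$ and $G\sim\nu$ with $\E|V-G|\leq\epsilon$.
By Markov's inequality, $|V-G|>\sqrt\epsilon$ has probability at most $\sqrt\epsilon$.
As $V$ lies in the closure of $T(Q)$ with probability at least $\mu(Q)$, we get $\nu(A)\geq(1-\eta)/2\geq1/4$.
The same holds for $B$, so the gap $M=\R^n\setminus(A\cup B)$ has $\nu(M)\leq\eta$.

Join $G$ to an independent copy $G'$ by the arc $G_t=G\cos t+G'\sin t$, $0\leq t\leq\pi/2$.
For each $t$, the pair $(G_t,\dot G_t)$ is a rotation of $(G,G')$, and so it consists of two independent standard Gaussians.
Hence the length $L$ of the arc inside $M$ satisfies
\[
\E L=\int_0^{\pi/2}\E\bigl(1_M(G_t)\,|\dot G_t|\bigr)\dx t=\frac\pi2\,\nu(M)\,\E|G|\leq\frac\pi2\sqrt n\,\eta .
\]
With probability $2\nu(A)\nu(B)\geq1/8$, the arc has one end in $A$ and the other in $B$.
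In that case it contains a subarc from $A$ to $B$ whose interior lies in $M$, so $L\geq r$.
Therefore $r/8\leq\E L$, as required.
\end{proof}

For $\delta,\epsilon\leq1$ we have $\delta\leq\delta^{1/n}$ and $\sqrt\epsilon\leq\epsilon^{1/(n+1)}$, whence
\begin{equation}\label{eq:compare}
\eta\leq3\bigl(\delta+\epsilon^{\frac n{n+1}}\bigr)^{\frac1n}.
\end{equation}
So Proposition~\ref{prop:dist} contains \cite[Prop.~1]{HN21}, with the constant $C=42\sqrt n$, and has better exponents for $n\geq2$.

\begin{Remark}
The exponents in $\eta$ are optimal in every dimension.
For small $a>0$, let $T$ be the identity, $Q=\{x_1\leq-a\}$ and $R=\{x_1\geq a\}$, so that $\dist(T(Q),T(R))=2a$.
The slab between $Q$ and $R$ has Gaussian mass at most $a$.
For $\mu=\nu$, the assumptions hold with $(\delta,\epsilon)=(a,0)$.
If $\mu$ is obtained from $\nu$ by moving each point of the slab to the nearer face, they hold with $(\delta,\epsilon)=(0,a^2)$.
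\end{Remark}

In view of \eqref{eq:compare}, the next result contains \cite[Cors.~1 and 2]{HN21}.
There, the measure $\mu$ in part (ii) is the law of $X$ given $Y\in A$.
A positive number divided by zero is read as $\infty$.

\begin{corollary}
Let $\mu$, $\delta$, $\epsilon$, $\eta$, $Q$ and $R$ be as in Proposition~\ref{prop:dist}, with $\dist(Q,R)>0$.
\begin{itemize}
\item[(i)] If $T\colon\R^m\to\R^n$ is measurable and invertible with $W_1(T_\#\mu,\mathcal N(0,I_n))\leq\epsilon$, then
\[
\Lip(T^{-1})\geq\frac{\dist(Q,R)}{14\sqrt n\,\eta}.
\]
\item[(ii)] If $T=(T_1,T_2)\colon\R^m\to\R^n\times\R^k$ is a homeomorphism with $W_1({T_2}_\#\mu,\mathcal N(0,I_k))\leq\epsilon$, and if $T_1(Q\cup R)\subset A$ for a set $A$ with $\diam(A)=\rho$, then
\[
\Lip(T^{-1})\geq\frac{\dist(Q,R)}{14\sqrt k\,\eta+\rho}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
We may assume $\Lip(T^{-1})<\infty$, and then $\dist(Q,R)\leq\Lip(T^{-1})\dist(T(Q),T(R))$.
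Part (i) follows from Proposition~\ref{prop:dist}.
For part (ii), apply the proposition to $T_2$ and use $\dist(T(Q),T(R))\leq\dist(T_2(Q),T_2(R))+\rho$.
\end{proof}

\section{Conclusions}\label{sec:Con}
Each of the two training goals of an INN prescribes one marginal of the transported posterior.
Since one marginal is a point mass, consistency follows at once.
The blow-up of the inverse for Gaussian latent variables comes from a single expected length, which also gives the optimal exponents.
We have not addressed posterior error estimates for imperfectly trained networks, for which we refer to \cite[Thm.~2]{HN21} and \cite{SKATY26}.

\end{document}
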